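# No rotation-invariant dependence measure of finite order identifies every central subspace of dimension two or more

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many sufficient dimension reduction methods maximize a measure of dependence between the response and a standardized projection of the predictors. Their theory assumes that the informative projection is independent of its complement. We study all criteria that are continuously differentiable functions of finitely many means of rotation-invariant, locally bounded U-statistic kernels. When the structural dimension is at least two, none of them is Fisher consistent, even if the dimension is known, the independence condition holds, the response is categorical and the predictors are bounded with smooth densities. If the criterion vanishes exactly under independence, as distance covariance and the expectation of conditional difference do, then two classes can be perfectly separated on the central subspace while every maximizer has classification error arbitrarily close to one half. Both results follow from a rigidity theorem, proved using the Noetherian property of the Weyl algebra. We also give a criterion outside this class. For a categorical response, under the independence condition and finite second moments, its maximizer is an exhaustive, $\sqrt n$-consistent and asymptotically normal estimator of the central subspace.

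**KEYWORDS** Central subspace; distance covariance; expectation of conditional difference measure; Fisher consistency; U-statistic

## 1. Introduction

A regression with many predictors becomes much easier to study once the predictor vector $X$ is replaced by a few linear combinations. Sufficient dimension reduction looks for combinations that keep all the information about the response $Y$. Its target is the central subspace (Cook, 1998). Inverse methods such as SIR (Li, 1991) and SAVE (Cook & Weisberg, 1991) use a few conditional moments, and they miss directions that do not affect those moments. Forward methods such as MAVE (Xia et al., 2002) and information methods (Yin et al., 2008) rely on nonparametric smoothing.

A third line of work tries to avoid both limitations. It takes a dependence measure that has a simple U- or V-statistic estimate and vanishes only under independence, and maximizes it over projections of $X$. This has been done with distance covariance (Sheng & Yin, 2013, 2016), the Hilbert–Schmidt independence criterion (HSIC; Zhang & Yin, 2015), ball covariance (Zhang & Chen, 2019) and $\alpha$-distance covariance (Huang et al., 2024). Sheng and Yuan (2023) use the expectation of conditional difference (ECD) of Yin and Yuan (2020), which suits a categorical response. The usual assumption is that the projection of $X$ on the central subspace is independent of the complementary projection.

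In this article, we ask whether any measure of this kind identifies the central subspace under that assumption. We consider all smooth functions of finitely many rotation-invariant U-statistics, of arbitrary orders. The answer is yes when the structural dimension $d$ is one, and no when $d\ge2$. The reason is that a criterion which always ranks the central subspace first can see only finitely many moments of any lower-dimensional dependence. Such a criterion cannot characterize independence, although that property is what motivates these methods. In particular, Propositions 2.2 and 2.3 of Sheng and Yuan (2023) fail for $d\geq 2$, as do the corresponding claims for distance covariance and $\alpha$-distance covariance.

We then show that, for a categorical response and under the same assumption, the goal can be reached outside this class. It suffices to reverse the conditioning in ECD and to add normal noise whose variance does not shrink with the sample size.

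The closest earlier work we know of is Liu and Ruan (2024). They show that maximizing HSIC over subsets or weights of variables can discard a weak but relevant variable. We share their starting point, that a weak predictor behaves almost like noise. Our result concerns subspaces of known dimension and covers every criterion of finite order. It is similar in spirit to the characterization of cumulants by Mattner (1999), and to the incompatibility between invariance and weak continuity in Móri and Székely (2019), but its hypotheses and proof are different. One of our constructions hides information at a fine scale, a device also used by Shah and Peters (2020).

Our positive result builds on the data-processing argument behind information methods. It also draws on the idea that fixed normal smoothing allows parametric rates (Goldfeld et al., 2020; Yuan et al., 2023; Zhu & Zeng, 2006). For two classes, the independence assumption is essentially the spiked transport model, for which Niles-Weed and Rigollet (2022) study a Wasserstein criterion.

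Section 2 defines the class of measures and states the results. Section 3 discusses their scope. The proofs are in the appendices.

## 2. Methodology

### 2.1. Measures of finite order

Throughout, $Y$ takes values in $\{1,\dots,H\}$ with $H\ge2$. A random vector is *standardized* if it has mean zero and identity covariance matrix. When $Z\in\mathbb R^k$ has a density, we identify the law of $(Z,Y)$ with $f=(f_1,\dots,f_H)$, where $f_y(z)\,dz=P(Z\in dz,Y=y)$. We write $f_+=\sum_yf_y$.

Let $\mathcal P_k$ be the set of laws such that $Z$ is standardized, each $f_y$ belongs to $C_c^\infty(\mathbb R^k)$, and $\{f_y>0\}$ is the same convex set $\Omega$ for all $y$.

**Definition 2.1:** A *criterion of finite order* on $\mathbb R^d$ is a functional

$$D(Z;Y)=G(T_1,\dots,T_J),\qquad T_j=E\,h_j\{(Z_1,Y_1),\dots,(Z_m,Y_m)\},\tag{1}$$

where the $(Z_i,Y_i)$ are independent copies of $(Z,Y)$ and the following conditions hold.

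1. Each $h_j$ is Borel measurable and bounded on bounded sets.
2. Each $h_j$ is unchanged when the same orthogonal matrix is applied to $Z_1,\dots,Z_m$.
3. $G$ is continuously differentiable on an open set containing the values of $T=(T_1,\dots,T_J)$ on $\mathcal P_d$.

The integers $m$ and $J$ are arbitrary. The kernels need not be continuous, positive definite or translation invariant. For example, ECD is

$$\mathcal C^2(Z|Y)=E|Z_1-Z_2|-\sum_{y=1}^H\frac{E\{|Z_1-Z_2|\,1(Y_1=Y_2=y)\}}{P(Y=y)},$$

which has the form (1). So do squared distance covariance and distance correlation (Székely et al., 2007), their $\alpha$-versions, and HSIC with a fixed radial kernel (Gretton et al., 2005). The class also contains squared ball covariance with constant weights, squared projection correlation (Zhu et al., 2017), and the traces of the SIR and SAVE matrices.

### 2.2. Review of sufficient dimension reduction

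Let $X\in\mathbb R^p$ have a nonsingular covariance matrix $\Sigma_X$, and let $\mathcal S(\beta)$ be the column space of a matrix $\beta$. We call $\mathcal S(\beta)$ a dimension reduction subspace if $Y\perp\!\!\!\perp X\mid\beta^\top X$. The central subspace (CS) is a dimension reduction subspace contained in all the others, and its dimension is denoted by $d$. It exists whenever $X$ has a density that is positive on a convex set and zero elsewhere (Cook, 1998, Proposition 6.4). For a law in $\mathcal P_p$, it is spanned by the gradients of the functions $f_y/f_+$ on $\Omega$.

The methods under study maximize over $\beta^\top\Sigma_X\beta=I$, so at the population level we may take $X$ to be standardized. Let $\eta$ be an orthonormal basis of the CS and let $(\eta,\eta_\perp)$ be an orthogonal matrix. The *independence condition* is

$$\eta^\top X\perp\!\!\!\perp\eta_\perp^\top X.\tag{2}$$

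It implies that $\eta_\perp^\top X$ is independent of $(\eta^\top X,Y)$. With $d$ known, the population problem is

$$\max_{\beta^\top\beta=I_d}D(\beta^\top X;Y).\tag{3}$$

A *regular $(d,p)$-model* is a law in $\mathcal P_p$ that has structural dimension $d$ and satisfies (2). We say that $D$ is *Fisher consistent* at $(d,p)$ if, in every regular $(d,p)$-model, the solutions of (3) are exactly the orthonormal bases of the CS.

### 2.3. What a measure of finite order can identify

**Theorem 2.1:** *Let $H\ge2$ and $1\le d<p$. A criterion of finite order that is Fisher consistent at $(d,p)$ exists if and only if $d=1$.*

For $d=1$, ECD is such a criterion, by the single-index argument of Sheng and Yin (2013). The new part is $d\ge2$. For a general criterion, the failure may be a tie between the CS and another subspace. For measures that characterize independence, it is much more severe.

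**Theorem 2.2:** *Let $H=2$, $2\le d<p$ and $0<\epsilon<1/2$. Let $D$ be a criterion of finite order which, on $\mathcal P_d$, vanishes exactly when $Z$ and $Y$ are independent. Then there is a law of $(X,Y)$ with the following properties.*

1. *$X$ is standardized and has a smooth, compactly supported density. The CS exists, has dimension $d$ and satisfies (2).*
2. *$Y$ is a function of $\eta^\top X$.*
3. *The objective in (3) is well defined and continuous. For every maximizer $\beta$, every classifier based on $\beta^\top X$ has error probability at least $1/2-\epsilon$.*

When the kernels are continuous, as for ECD and distance covariance, the sample objective converges uniformly in this model. The sample maximizer is then inconsistent. The proof of Proposition 2.2 in Sheng and Yuan (2023) splits $\beta$ into columns inside the CS and columns orthogonal to it. Such a splitting exists only when every principal angle is $0$ or $\pi/2$, and Theorem 2.2 shows that no other argument can replace this step.

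Both theorems rest on the following rigidity result. A *noise variable* is a standardized real random variable, independent of all other variables in use, whose density lies in $C_c^\infty(\mathbb R)$ and is positive exactly on an interval.

**Theorem 2.3:** *Let $2\le d<p$, and let $D$ be a criterion of finite order. Suppose that $\eta$ is among the solutions of (3) in every regular $(d,p)$-model. Then there is an integer $K$ such that, for $(V,Y)\in\mathcal P_{d-1}$ and any noise variable $W$, the value $D((V,W);Y)$ is determined by the moments*

$$E\{V^\alpha\,1(Y=y)\},\qquad|\alpha|\le K,\quad y=1,\dots,H.$$

Sheng and Yuan (2023) also maximize over the number of columns of $\beta$. In that formulation, the whole criterion must be a moment method.

**Corollary 2.4:** *For each $k\geq1$, let $D_k$ be a criterion of finite order on $\mathbb R^k$. Suppose that, in every regular $(d,p)$-model with $1\le d<p$, the matrix $\eta$ maximizes $D_k(\beta^\top X;Y)$ over all $1\le k\le p$ and $\beta^\top\beta=I_k$. Then, on $\mathcal P_k$, each $D_k$ is a function of finitely many moments $E\{Z^\alpha1(Y=y)\}$.*

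The trace of the SIR matrix, $E|E(Z\mid Y)|^2$, satisfies this hypothesis. Theorem 2.3 and Corollary 2.4 are proved in Appendix A, and Theorems 2.1 and 2.2 in Appendix B.

### 2.4. A measure that identifies the CS

For $Z\in\mathbb R^k$, let $Z_t=Z+\sqrt t\,\xi$, where $\xi\sim N(0,I_k)$ is independent of $(Z,Y)$. Let $q_t(z)$ be the vector with entries $q_{t,y}(z)=P(Y=y\mid Z_t=z)$, and let $\pi$ be the vector of class probabilities. Define

$$\mathcal R(Z;Y)=\int_1^2E|q_t(Z_t)-\pi|^2\,dt.\tag{4}$$

The integrand is $\mathcal C^2(Y|Z_t)$, computed with distance one between any two different labels. It therefore needs no numerical coding of the classes. Any fixed interval $[t_0,t_1]$ with $0<t_0<t_1$ could replace $[1,2]$.

**Proposition 2.5:** *The measure $\mathcal R(Z;Y)$ vanishes if and only if $Z$ and $Y$ are independent. Suppose that $X$ is standardized, that the CS exists and that (2) holds. Then, for every $k$ and every $\beta$ with $\beta^\top\beta=I_k$,*

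$$\mathcal R(\beta^\top X;Y)\le\mathcal R(\eta^\top X;Y),$$

*with equality if and only if $\mathcal S(\beta)\supseteq\mathcal S(\eta)$.*

The proof is in Appendix C.

### 2.5. Estimating the CS when d is specified

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample with class sizes $n_y$ and sample covariance matrix $\hat\Sigma_X$. Here $X$ need not be standardized. Let $\varphi_t$ be the $N(0,tI)$ density. The value of (4) at the empirical law of $(\beta^\top X,Y)$ is

$$\mathcal R_n(\beta)=\int_1^2\!\!\int\frac{\sum_y\{\sum_{i:Y_i=y}\varphi_t(z-\beta^\top X_i)\}^2}{n\sum_i\varphi_t(z-\beta^\top X_i)}\,dz\,dt-\sum_y\frac{n_y^2}{n^2}.$$

Let $\eta_n$ maximize $\mathcal R_n(\beta)$ subject to $\beta^\top\hat\Sigma_X\beta=I_d$.

To describe its limit law, choose a basis $\eta$ of the CS and a matrix $\eta_\perp$ with $(\eta,\eta_\perp)^\top\Sigma_X(\eta,\eta_\perp)=I_p$. Condition (2) refers to these matrices. Put $U=\eta^\top(X-EX)$, let $q_t$ be the function associated with $(U,Y)$, and define

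$$M_t=\sum_yE\{\nabla q_{t,y}(U_t)\nabla q_{t,y}(U_t)^\top\},\qquad M=\int_1^2(1+t)M_t\,dt,$$

$$\ell(u,y)=\int_1^2\!\!\int\{2q_{t,y}(z)-|q_t(z)|^2\}\varphi_t(z-u)\,dz\,dt,$$

$$\Lambda=E\{\nabla\ell(U,Y)U^\top\},\qquad\zeta=\nabla\ell(U,Y)-\Lambda U.$$

**Theorem 2.6:** *Let $Y$ be categorical. Suppose that $E|X|^2<\infty$, that $\Sigma_X$ is nonsingular, that the CS exists with $1\le d<p$, and that (2) holds. Then $M$ is positive definite. With probability tending to one, $\mathcal S(\eta_n)=\mathcal S(\eta+\eta_\perp A_n)$ for a unique matrix $A_n$, and*

$$\sqrt n\,\mathrm{vec}(A_n)\xrightarrow{\mathcal D}N\Big(0,\ \tfrac14\{M^{-1}E(\zeta\zeta^\top)M^{-1}\}\otimes I_{p-d}\Big).$$

The theorem needs no density for $X$ and no smoothness of $P(Y=y\mid X)$. The limit does not depend on the law of $\eta_\perp^\top X$.

### 2.6. Estimating structural dimension d

Let $m_n(k)$ be the maximum of $\mathcal R_n(\beta)$ over $\beta^\top\hat\Sigma_X\beta=I_k$, and put $m_n(0)=0$. Take $c_n\to0$ such that $n^ac_n\to\infty$ for every $a>0$, for example $c_n=1/\log n$. Define

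$$\hat d=\min\{k:m_n(p)-m_n(k)\le c_n\}.$$

**Proposition 2.7:** *Under the assumptions of Theorem 2.6, $P(\hat d=d)\to1$.*

Theorem 2.6 and Proposition 2.7 are proved in Appendix D.

## 3. Discussion

Under the independence condition, dependence maximization of finite order can identify every single-index subspace, but not every subspace of a given higher dimension. Changing the kernel, raising its order or normalizing the measure does not help. This does not contradict good performance in particular models, since the theorems concern guarantees over all models.

The impossibility results apply to criteria of the form (1), computed from $\beta^\top X$ and $Y$. They do not cover suprema over infinitely many statistics, kernels that are not rotation invariant, or methods that also use the discarded coordinates of $X$. Our counterexamples have bounded predictors, so they do not address exactly normal predictors.

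The positive results keep condition (2), which is restrictive. It implies both the linearity and the constant covariance conditions at $\eta$. They also concern a global maximizer of a nonconvex objective that involves a $(d+1)$-dimensional integral. We have not studied its computation or its finite-sample performance.

## Appendix A. Proofs of Theorem 2.3 and Corollary 2.4

The hypothesis of Theorem 2.3 forces the influence function of $D$ to ignore a noise coordinate, up to a quadratic polynomial. We show that finite order and rotation invariance then force it to be a polynomial.

For $0<\epsilon\le1$, let $\mathcal P_k(\epsilon)$ consist of the laws in $\mathcal P_k$ with $|f_y/f_+-1/H|<\epsilon$ on $\Omega$ for all $y$. Thus $\mathcal P_k(1)=\mathcal P_k$. These classes are preserved when we append a noise variable, and when we replace $Z$ by $\beta^\top Z$ with $\beta^\top\beta=I$. Also, $f+s\psi$ stays in the class for small $|s|$ whenever $\psi\in C_c^\infty(\Omega)^H$ and the moments of $\psi_+$ of orders $0,1,2$ vanish. Along such a line $T$ is a polynomial in $s$, so $D$ is continuously differentiable.

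We work with the following property.

**Condition $(\mathrm M_\epsilon)$:** For every $(U,Y)\in\mathcal P_d(\epsilon)$, every noise variable $W$ and every $(d+1)\times d$ matrix $\beta$ with $\beta^\top\beta=I_d$,

$$D(\beta^\top(U,W);Y)\le D(U;Y).$$

**Lemma A.1:** *For each $f\in\mathcal P_d$ there is a $\psi$ as above such that $f+s\psi$ has central subspace $\mathbb R^d$ for all small $s\ne0$. Consequently, the hypothesis of Theorem 2.3 implies $(\mathrm M_1)$.*

**Proof:** Take a nonzero $\chi\in C_c^\infty(\Omega)$ and put $\psi=(\chi f_+,-\chi f_+,0,\dots,0)$. Since $\chi$ has compact support, its gradients span $\mathbb R^d$. Choose $d$ points at which they are linearly independent. The determinant of the gradients of $f_1/f_++s\chi$ at these points is a nonzero polynomial in $s$. This proves the first claim.

Appending $W$ and $p-d-1$ further noise variables to $f+s\psi$ gives a regular $(d,p)$-model. The inequality in $(\mathrm M_1)$ therefore holds for $f+s\psi$, and we let $s\to0$. ■

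Write $z=(u,w)\in\mathbb R^{d-1}\times\mathbb R$. Derivatives below are taken in the sense of distributions. Let $x$ denote finitely many further real variables, and let $\mathcal W$ be the Weyl algebra of differential operators in $x$ with polynomial coefficients. We use the fact that $\mathcal W$ is left Noetherian, so that every increasing chain of submodules of a finitely generated left $\mathcal W$-module stabilizes (Coutinho, 1995, Chapter 8).

**Lemma A.2:** *Fix $a\le d-1$ and put $R=w\partial_{u_a}-u_a\partial_w$. Let $\Psi=\sum_\tau A_\tau\kappa_\tau$ be a finite sum, where $A_\tau\in\mathcal W$ and the distributions $\kappa_\tau(z,x)$ satisfy $R\kappa_\tau=L_\tau\kappa_\tau$ for some $L_\tau\in\mathcal W$. If $\partial_w\partial_z^\alpha\Psi=0$ for all $|\alpha|=2$, then $\partial_{u_a}^N\Psi=0$ for an integer $N$ that depends only on the operators.*

**Proof:** Since $R$ commutes with $\mathcal W$, we have $R^j\Psi=\sum_\tau A_\tau L_\tau^j\kappa_\tau$. The vectors $v_j=(A_\tau L_\tau^j)_\tau$ lie in a free $\mathcal W$-module of finite rank, so the submodules generated by $v_0,\dots,v_j$ stabilize. Hence $v_N=\sum_{j<N}C_jv_j$ for some $N\ge3$ and $C_j\in\mathcal W$. It follows that

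$$R^N\Psi=\sum_{j<N}C_jR^j\Psi.\tag{A1}$$

By hypothesis, $\partial_w\Psi$ is affine in $z$. Thus $\Psi=\Psi_0+Q$, where $\partial_w\Psi_0=0$ and $Q$ is a polynomial of degree at most two in $z$ whose coefficients are distributions in $x$. Each $R^jQ$ has degree at most two in $z$. By induction, $R^j\Psi_0$ is a polynomial in $w$ of degree at most $j$, and its coefficient of $w^j$ is $\partial_{u_a}^j\Psi_0$.

The operators $C_j$ do not involve $z$. Applying $\partial_w^N$ to (A1) therefore gives $N!\,\partial_{u_a}^N\Psi_0=0$. Since $\partial_{u_a}^NQ=0$ as well, the result follows. ■

Let $\mathcal M$ be the linear space of all $\mu\in C_c^\infty(\mathbb R^{d-1})^H$ with

$$\int u\,\mu_+(u)\,du=0,\qquad\int(uu^\top-I)\,\mu_+(u)\,du=0.$$

Let $\mathcal M_0$ be the space of all $\rho\in C_c^\infty(\mathbb R)$ with $\int w\rho=\int(w^2-1)\rho=0$. Elements of these spaces need not be positive. For $\theta=(\mu,\rho)\in\mathcal M\times\mathcal M_0$, let $\mu\otimes\rho$ be the signed law with components $\mu_y(u)\rho(w)$.

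**Lemma A.3:** *Let $\kappa$ be a locally bounded Borel function of $z,z_1,\dots,z_r\in\mathbb R^d$ and of $b$ labelled points $(u_i',w_i',c_i)\in\mathbb R^d\times\{1,\dots,H\}$. Suppose that $\kappa$ is invariant under simultaneous rotation of all the points. Put*

$$\Phi_\theta(z,z_1,\dots,z_r)=\int\kappa\,d(\mu\otimes\rho)^b,$$

*and let $\partial^\gamma$ be a fixed partial derivative in $(z_1,\dots,z_r)$. Suppose that $\partial_w\partial_z^\alpha\partial^\gamma\Phi_\theta=0$ for all $|\alpha|=2$ and all $\theta\in\mathcal M\times\mathcal M_0$. Then there is an $N$ such that $\partial_{u_a}^N\partial^\gamma\Phi_\theta=0$ for all $a$ and all $\theta$.*

**Proof:** We may assume that $\kappa$ is symmetric in the labelled points. For a permutation $\sigma$ and labels $c=(c_1,\dots,c_b)$, let $\kappa_{\sigma,c}$ be $\kappa$ evaluated at the points $(u_i',w_{\sigma(i)}',c_i)$. Put $\bar\kappa_c=\sum_\sigma\kappa_{\sigma,c}/b!$. The multilinear form

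$$\sum_c\int\bar\kappa_c\prod_{i=1}^b\mu^i_{c_i}(u_i')\rho^i(w_i')\,du'\,dw'\tag{A2}$$

is symmetric in $\mu^1,\dots,\mu^b$ and, separately, in $\rho^1,\dots,\rho^b$. Its diagonal is $\Phi_\theta$. By polarization, a derivative of $\Phi_\theta$ vanishes for all $\theta$ if and only if the same derivative of (A2) vanishes for all $\mu^i\in\mathcal M$ and $\rho^i\in\mathcal M_0$.

We next express the moment constraints by differential equations. A vector of distributions $\Theta=(\Theta_1,\dots,\Theta_H)$ on $\mathbb R^{d-1}$ annihilates $\mathcal M$ if and only if all its components equal one polynomial of degree at most two that has mean zero under standardized laws. This is equivalent to the finite system

$$\Theta_y-\Theta_1=0,\qquad\partial^\alpha\Theta_1=0\ \ (|\alpha|=3),\qquad\Theta_1-u^\top\nabla\Theta_1+\tfrac12\mathrm{tr}\{(I+uu^\top)\nabla^2\Theta_1\}=0.$$

Indeed, by Taylor's formula, the last expression applied to a quadratic polynomial is its mean under any standardized law. The annihilator of $\mathcal M_0$ has the same description with one component.

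Apply this equivalence to each of the $2b$ arguments of (A2) in turn, with the other variables integrated against test functions. We obtain a finite family of differential operators $A$ in $(u',w')$, with polynomial coefficients, which take the vector $\bar\kappa=(\bar\kappa_c)_c$ to scalar distributions. A derivative of $\Phi_\theta$ vanishes for all $\theta$ if and only if the same derivative of $A\bar\kappa$ vanishes for every $A$ in this family.

Let $x=(z_1,\dots,z_r,u',w')$ and $\tau=(\sigma,c)$. Each $\Psi=\partial^\gamma A\bar\kappa$ has the form $\sum_\tau A_\tau\kappa_\tau$ with $A_\tau\in\mathcal W$, and satisfies $\partial_w\partial_z^\alpha\Psi=0$ for $|\alpha|=2$. Write $z_l=(u_l,w_l)$. Invariance under rotations in the plane of the $a$th and last coordinates gives $R\kappa_\tau=L_\tau\kappa_\tau$, where

$$-L_\tau=\sum_{l=1}^r(w_l\partial_{u_{la}}-u_{la}\partial_{w_l})+\sum_{i=1}^b(w'_{\sigma(i)}\partial_{u'_{ia}}-u'_{ia}\partial_{w'_{\sigma(i)}}).$$

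Lemma A.2 gives $\partial_{u_a}^N\Psi=0$. One $N$ serves for the finitely many pairs $(a,A)$, and the equivalence above completes the proof. ■

Take the kernels $h_j$ to be symmetric, with $m\geq2$, and put

$$I_j^\theta(z,y)=m\int h_j\{(z,y),\cdot\}\,d(\mu\otimes\rho)^{m-1}.$$

The derivative of $T$ at $\mu\otimes\rho$ in the direction $\psi\in C_c^\infty(\mathbb R^d)^H$ is

$$\dot T_\theta(\psi)=\Big(\sum_y\int I_j^\theta(z,y)\psi_y(z)\,dz\Big)_{j\le J}.$$

Let $e_y$ be the $y$th unit vector of $\mathbb R^H$, and let $\chi$ range over $C_c^\infty(\mathbb R^d)$. Define

$$\mathcal E=\mathrm{span}\{e_y\,\partial_w\partial_z^\alpha\chi:\ y\le H,\ |\alpha|=2\},\qquad\mathcal F_N=\mathrm{span}\{e_y\,\partial_{u_a}^N\chi:\ y\le H,\ a\le d-1\}.$$

Let $r$ be the largest dimension of $\dot T_\theta(\mathcal E)$ over $\theta\in\mathcal M\times\mathcal M_0$.

**Lemma A.4:** *There is an $N$ such that $\dot T_\theta(\mathcal F_N)\subseteq\dot T_\theta(\mathcal E)$ whenever $\dim\dot T_\theta(\mathcal E)=r$.*

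**Proof:** We may assume $r<J$. Fix indices $j_0,\dots,j_r$ and labels $y_0,\dots,y_r$. With $z_0=z$, put

$$\Phi_\theta=\det\big[I_{j_i}^\theta(z_l,y_l)\big]_{l,i=0}^r.$$

Using a separate block of $m-1$ integration points for each row shows that $\Phi_\theta$ has the form in Lemma A.3. Let $\partial^\gamma=\prod_{l=1}^r\partial_{w_l}\partial_{z_l}^{\alpha_l}$, where $|\alpha_l|=2$.

For every $\theta$, any $r+1$ vectors in $\dot T_\theta(\mathcal E)$ are linearly dependent. Hence, for $|\alpha|=2$, the distribution $\partial_w\partial_z^\alpha\partial^\gamma\Phi_\theta$ vanishes on all products of test functions, and so it is zero. Lemma A.3 gives $\partial_{u_a}^N\partial^\gamma\Phi_\theta=0$, with one $N$ for the finitely many choices of indices, labels and $\gamma$.

Thus $\dot T_\theta(\psi_0),\dots,\dot T_\theta(\psi_r)$ are linearly dependent whenever $\psi_0\in\mathcal F_N$ and $\psi_1,\dots,\psi_r\in\mathcal E$. Choosing the last $r$ vectors to be a basis of $\dot T_\theta(\mathcal E)$ gives the result. ■

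**Lemma A.5:** *Let $d\ge2$. If $(\mathrm M_\epsilon)$ holds, then the conclusion of Theorem 2.3 holds on $\mathcal P_{d-1}(\epsilon)$.*

**Proof:** *Part 1: a first-order condition.* Let $f\in\mathcal P_d(\epsilon)$, and let $\mu$ be its marginal after $w$ is integrated out. Replacing the last coordinate by a noise variable with density $\rho$ gives $D(f)\ge D(\mu\otimes\rho)$, by $(\mathrm M_\epsilon)$. Taking $f=\mu\otimes\rho'$, and then exchanging $\rho$ and $\rho'$, shows that

$$F(\mu)=D(\mu\otimes\rho)$$

does not depend on $\rho$. Moreover, $\mu\otimes\rho$ minimizes $D$ among the laws in $\mathcal P_d(\epsilon)$ with marginal $\mu$.

Adding an element of $\mathcal E$ changes neither this marginal nor the moments of order at most two. With $\lambda_\theta=\nabla G\{T(\mu\otimes\rho)\}$, we conclude that

$$\lambda_\theta^\top\dot T_\theta(\psi)=0\tag{A3}$$

for every $\psi\in\mathcal E$ whose support lies in the set where $\mu\otimes\rho$ is positive.

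*Part 2: laws with equal moments.* Take $N$ from Lemma A.4 and put $K=(d-1)N$. Suppose that $\mu,\mu'\in\mathcal P_{d-1}(\epsilon)$ have the same moments up to order $K$ in every class, and put $\nu=\mu'-\mu$.

Choose $\chi_0,\dots,\chi_{N-1}\in C_c^\infty(\mathbb R)$ with $\int t^j\chi_l(t)\,dt=1(j=l)$ for $j,l<N$. Let

$$\Pi_a\nu=\sum_{l<N}\chi_l(u_a)\int u_a^l\,\nu\,du_a.$$

Then $\Pi_1\cdots\Pi_{d-1}\nu=0$, so $\nu=\sum_a(1-\Pi_a)\Pi_1\cdots\Pi_{a-1}\nu$. The $a$th term has vanishing moments of order less than $N$ in $u_a$, and is therefore $\partial_{u_a}^N$ of a vector of test functions. Hence $\nu\otimes\rho\in\mathcal F_N$ for every $\rho$.

*Part 3: reduction to maximal rank.* Choose $\theta^*=(\mu^*,\rho^*)$, elements $\psi_1,\dots,\psi_r\in\mathcal E$, and an $r\times r$ minor $\delta(\theta)$ of the matrix with rows $\dot T_\theta(\psi_l)$, such that $\delta(\theta^*)\ne0$. If $r=0$, put $\delta=1$. The function $\delta$ is a polynomial, homogeneous in each component of $\theta$.

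Take $\mu^\circ\in\mathcal P_{d-1}(\epsilon)$ and a noise density $\rho^\circ$, positive on a large cube and a large interval respectively. Choose these sets so that the cube contains the supports of $\mu,\mu',\mu^*$, the interval contains that of $\rho^*$, and their product contains those of all the $\psi_l$. Put $\theta^\circ=(\mu^\circ,\rho^\circ)$. The polynomial $s\mapsto\delta(\theta^\circ+s\theta^*)$ has leading coefficient $\delta(\theta^*)$. After adding a small multiple of $\theta^*$ and normalizing both masses to one, we may therefore assume $\delta(\theta^\circ)\ne0$.

For $0<s\le1$ and $0\le t\le1$, put

$$\mu_{s,t}=(1-s)(\mu+t\nu)+s\mu^\circ\in\mathcal P_{d-1}(\epsilon),\qquad\theta=(\mu_{s,t},\rho^\circ).$$

Then $\delta(\theta)$ is a polynomial in $(s,t)$ that is nonzero at $s=1$. Wherever it is nonzero, the vectors $\dot T_\theta(\psi_l)$ span $\dot T_\theta(\mathcal E)$. At these points (A3), Lemma A.4 and Part 2 give

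$$\partial_tF(\mu_{s,t})=(1-s)\,\lambda_\theta^\top\dot T_\theta(\nu\otimes\rho^\circ)=0.$$

These points are dense, so by continuity the derivative vanishes everywhere. Hence $F(\mu_{s,0})=F(\mu_{s,1})$. Letting $s\to0$ gives $F(\mu)=F(\mu')$. ■

**Proof of Theorem 2.3:** Combine Lemmas A.1 and A.5 with $\epsilon=1$. ■

**Proof of Corollary 2.4:** Let $(V,Y)\in\mathcal P_k$ and let $W$ be a noise variable. Approximate the law of $(V,Y)$ as in Lemma A.1. The hypothesis for $(k,k+1)$-models gives, in the limit, $D_{k+1}((V,W);Y)\le D_k(V;Y)$. Next approximate the law of $((V,W),Y)$ and append another noise variable. The hypothesis for $(k+1,k+2)$-models gives the reverse inequality. The two values are thus equal, and Theorem 2.3 applies to $D_{k+1}$. ■

## Appendix B. Proofs of Theorems 2.1 and 2.2

Fix a noise density $\rho$ that is positive exactly on $(-L,L)$. Let $\mu^0\in\mathcal P_{d-1}$ be the law under which $Y$ is uniform and the coordinates are independent noise variables with density $\rho$. We first show that a projection can raise the structural dimension.

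**Lemma B.1:** *Let $d\ge2$, $K\geq0$ and $0<\epsilon\le1$. There is a dependent pair $(V,Y)\in\mathcal P_{d-1}(\epsilon)$ whose moments up to order $K$ agree with those of $\mu^0$ in every class, and which has the following property. If $W_1,W_2$ are noise variables with density $\rho$, then for some $\beta$ with $\beta^\top\beta=I_d$, the central subspace of $Y$ given $Z=\beta^\top(V,W_1,W_2)$ is $\mathbb R^d$.*

**Proof:** Let $\nu=\partial_1^{K+1}\chi$, where $\chi$ is a nonzero test function on $\mathbb R^{d-1}$ supported in the ball of radius $\delta<L$ about the origin. Give $(V,Y)$ the law $\mu^0+s(\nu,-\nu,0,\dots,0)$, with $s>0$ small. This pair is dependent and has the required moments.

Let $\beta$ be an orthonormal basis of the hyperplane orthogonal to $(1,\dots,1)\in\mathbb R^{d+1}$. The density $g_0$ of $Z$ is positive exactly on $\Omega=\beta^\top(-L,L)^{d+1}$, and

$$\beta^\top x\in\Omega\iff\max_ix_i-\min_ix_i<2L.\tag{B1}$$

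We have $P(Y=1\mid Z)=1/H+s\,g(Z)/g_0(Z)$, where $g$ is the density of the image of $\nu\otimes\rho\otimes\rho$ under $\beta^\top$.

By (B1), a point of $\mathrm{supp}\,\nu\times[-L,L]^2$ is mapped to $\partial\Omega$ only if its last two coordinates are $\pm(L,-L)$. Put $z^*=\beta^\top(0,\dots,0,L,-L)^\top$, and let $C_\delta$ be the closed $\delta$-neighbourhood of the segment $[-z^*,z^*]$. Then $\mathrm{supp}\,g\cap\partial\Omega\subseteq C_\delta$.

Suppose that the central subspace is not $\mathbb R^d$. Then $g/g_0$ is constant along every chord of $\Omega$ in some fixed direction. If $g(z)\ne0$, then $g$ is nonzero on the whole open chord through $z$. Both endpoints of this chord lie in $\mathrm{supp}\,g\cap\partial\Omega$. Since $C_\delta$ is convex and closed, it follows that $\mathrm{supp}\,g\subseteq C_\delta$.

On the other hand, $g$ is the convolution of the images of $\nu$ and of $\rho\otimes\rho$. The map $\beta^\top$ is injective on $\mathbb R^{d-1}\times\{0\}$ and on $\{0\}\times\mathbb R^2$. So the first image is nonzero, and the support of the second is a nondegenerate parallelogram that does not depend on $\delta$.

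For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports (Hörmander, 1990, Theorem 4.3.3). Hence $C_\delta$ contains a translate of the parallelogram. This is impossible when $\delta$ is small. ■

**Proof of Theorem 2.1:** Let $d=1$ and $U=\eta^\top X$. For scalar $Z$, the measure $\mathcal C^2(Z|Y)$ is a positive multiple of

$$E\int|E(e^{itZ}\mid Y)-Ee^{itZ}|^2\,t^{-2}\,dt.$$

For a unit vector $\beta$, we have $\beta^\top X=cU+W$, where $c=\beta^\top\eta$ and $W$ is independent of $(U,Y)$. Since $|Ee^{itW}|\le1$, a change of variable gives $\mathcal C^2(\beta^\top X|Y)\le|c|\,\mathcal C^2(U|Y)$. Here $\mathcal C^2(U|Y)>0$, and $|c|<1$ unless $\beta=\pm\eta$. So ECD is Fisher consistent.

Now let $d\ge2$, and suppose that $D$ is Fisher consistent. By Lemma A.1, $(\mathrm M_1)$ holds. Take $K$ from Theorem 2.3, take $V$ and $Z$ from Lemma B.1 with $\epsilon=1$, and put $D_0=D(\mu^0\otimes\rho)$. Condition $(\mathrm M_1)$ and Theorem 2.3 give

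$$D(Z;Y)\le D((V,W_1);Y)=D_0.\tag{B2}$$

However, appending $p-d$ new noise variables to $Z$ gives a regular $(d,p)$-model. By Fisher consistency, replacing the last coordinate of $Z$ by a new noise variable with density $\rho$ strictly decreases $D$. By $(\mathrm M_1)$, replacing the remaining coordinates in the same way, one at a time, cannot increase $D$. The final law is $\mu^0\otimes\rho$. Thus $D(Z;Y)>D_0$, which contradicts (B2). ■

**Proof of Theorem 2.2:** If $(\mathrm M_{\epsilon/2})$ held, Lemmas A.5 and B.1 would give a dependent law in $\mathcal P_d$ at which $D$ equals $D(\mu^0\otimes\rho)=0$. So $(\mathrm M_{\epsilon/2})$ fails. After appending noise variables, we obtain $(X,Y)\in\mathcal P_p(\epsilon/2)$ and a matrix $\beta_0$ with

$$X=(U,W),\qquad W\perp\!\!\!\perp(U,Y),\qquad D(\beta_0^\top X;Y)>D(U;Y).$$

Let $\eta=(I_d,0)^\top$, let $f_X$ be the density of $X$, and put $q(u)=P(Y=1\mid U=u)$.

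The objective is continuous in $\beta$ and depends only on $\mathcal S(\beta)$. So there are $c>0$ and $0<\delta<1$ such that

$$D(\beta^\top X;Y)\le D(\beta_0^\top X;Y)-c\quad\text{whenever}\quad\|(I-\beta\beta^\top)\eta\|<\delta,\tag{B3}$$

where $\|\cdot\|$ is the operator norm. For $\omega>0$, let $Y_\omega=1$ if the fractional part of $\omega|U|^2$ is less than $q(U)$, and let $Y_\omega=2$ otherwise. We show that $(X,Y_\omega)$ has the required properties for large $\omega$.

*Part 1: an oscillation bound.* Let $S(x)=x-\lfloor x\rfloor-1/2$. On $\{f_X>0\}$,

$$\Xi_\omega:=1(Y_\omega=1)-q(u)=S\{\omega|u|^2-q(u)\}-S(\omega|u|^2).$$

Let $\mathcal V$ be the set of unit vectors $v$ with $|\eta^\top v|\ge\delta$. We claim that, for every integrable $g$ that vanishes outside $\{f_X>0\}$,

$$\sup_{v\in\mathcal V}\int_{v^\perp}\Big|\int(\Xi_\omega g)(x+tv)\,dt\Big|\,dx\to0\qquad(\omega\to\infty).\tag{B4}$$

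Since $|\Xi_\omega|\le1$, it suffices to treat smooth $g$ supported in a compact convex subset of $\{f_X>0\}$. On that subset, for large $\omega$, both arguments of $S$ have second derivative at least $\omega\delta^2$ along $v$.

Van der Corput's lemma states that $|\int e^{i\phi}g\,dt|\le C\lambda^{-1/2}\int|g'|\,dt$ for a test function $g$ supported in an interval on which $\phi''\ge\lambda>0$ (Stein, 1993, Chapter VIII). Apply it to each term of the Fourier series of $S$, which converges boundedly and has coefficients of order $1/l$. The inner integral in (B4) is then uniformly $O(\omega^{-1/2}\sum_ll^{-3/2})$. It vanishes for $x$ outside a bounded set, so (B4) follows.

*Part 2: the maximizers.* By (B4), the bounded functions $1(Y_\omega=y)f_X$ converge weak-star in $L^\infty$ to the class densities of $(X,Y)$. The same holds for their $m$-fold tensor products.

Restrict the functions $h_j\{(\beta^\top x_1,y_1),\dots,(\beta^\top x_m,y_m)\}$ to a product of centred balls containing the support of $X$. As $\beta$ varies they form a compact subset of $L^1$, because the orthogonal group acts continuously on $L^1$. Bounded weak-star convergence is uniform on such a set. Hence $T(\beta^\top X;Y_\omega)\to T(\beta^\top X;Y)$ uniformly in $\beta$.

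The limits form a compact subset of the open domain of $G$. So, for large $\omega$, the objective for $Y_\omega$ is well defined and continuous, and it converges uniformly to the objective for $Y$. By (B3), every maximizer eventually satisfies $\|(I-\beta\beta^\top)\eta\|\ge\delta$. It is then orthogonal to some $v\in\mathcal V$.

*Part 3: classification error and the CS.* Every rule based on $X$ misclassifies $Y$ with probability at least $1/2-\epsilon/2$. Apply (B4) with $g=f_X$. For large $\omega$, every rule that is constant along some $v\in\mathcal V$ misclassifies $Y_\omega$ with probability at least $1/2-\epsilon$. This proves property 3. Property 2 holds by construction.

The CS exists because $\{f_X>0\}$ is convex, and it is contained in $\mathcal S(\eta)$. If it were smaller, it would be orthogonal to some unit vector $v\in\mathcal S(\eta)$, and $v\in\mathcal V$. Since $Y_\omega$ is a function of $X$, some rule constant along $v$ would then have error zero. This contradicts the preceding bound, and property 1 follows. ■

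## Appendix C. Proof of Proposition 2.5

**Lemma C.1:** *Let $\Pi$ be an orthogonal projection. If $q_t(z)=q_t(\Pi z)$ for all $z$ and almost every $t\in[1,2]$, then $Y\perp\!\!\!\perp Z\mid\Pi Z$.*

**Proof:** We have $q_t(z)=E\{e_Y\varphi_t(z-Z)\}/E\varphi_t(z-Z)$, which is real analytic in $t>0$. The identity therefore holds for all $t>0$. It gives $E(e_Y\mid Z_t)=E(e_Y\mid\Pi Z_t)$.

Put $q_0(Z)=E(e_Y\mid Z)$. Then $E(e_Y\mid Z_t)$ is the best $L^2$ approximation of $q_0(Z)$ by a function of $Z_t$. Approximating $q_0$ by bounded continuous functions shows that it converges to $q_0(Z)$ in $L^2$ as $t\to0$. The same argument applies to $\Pi Z$. Hence $E(e_Y\mid Z)=E(e_Y\mid\Pi Z)$. ■

**Proof of Proposition 2.5:** Independence clearly gives $\mathcal R=0$, and Lemma C.1 with $\Pi=0$ gives the converse.

Put $U=\eta^\top X$ and $U_t=\eta^\top X_t$, and let $q_t$ be the function associated with $(U,Y)$. By (2), $\eta_\perp^\top X_t$ is independent of $(U_t,Y)$. Hence $E(e_Y\mid X_t)=q_t(U_t)$. Since $\beta^\top\xi$ is standard normal,

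$$\mathcal R(U;Y)-\mathcal R(\beta^\top X;Y)=\int_1^2E\big|q_t(U_t)-E\{q_t(U_t)\mid\beta^\top X_t\}\big|^2\,dt.$$

The right side is nonnegative, and it vanishes if $\mathcal S(\beta)\supseteq\mathcal S(\eta)$.

Conversely, suppose that it vanishes. The vector $X_t$ has a positive density and $q_t$ is smooth. So, for almost every $t\in[1,2]$, the function $q_t(\eta^\top x)$ is constant along every $v\perp\mathcal S(\beta)$. If $a=\eta^\top v$ were nonzero, Lemma C.1 would show that the projection of $U$ on $a^\perp$ is sufficient. This contradicts the minimality of the CS. Thus $\mathcal S(\beta)\supseteq\mathcal S(\eta)$. ■

## Appendix D. Proofs of Theorem 2.6 and Proposition 2.7

For an arbitrary matrix $\beta$, let $\Gamma(\beta)=\mathcal R(\beta^\top X;Y)+|\pi|^2$, and let $\Gamma_n(\beta)$ be its empirical version. We begin with the derivatives of these functions.

Let $Z,V$ be square-integrable vectors of the same dimension, defined jointly with $Y$. Fix $t\in[1,2]$ and put

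$$f_y(z)=E\{1(Y=y)\varphi_t(z-Z-sV)\},\qquad q_y=f_y/f_+,\qquad\lambda_y=2q_y-|q|^2.$$

Note that $|\lambda_y|\le1$. Let $\gamma=\sum_yf_y^2/f_+$, and let dots denote derivatives in $s$. Then

$$\dot\gamma=\sum_y\lambda_y\dot f_y,\qquad\ddot\gamma=\sum_y\lambda_y\ddot f_y+2\sum_y(\dot f_y-q_y\dot f_+)^2/f_+.$$

Applying the Cauchy–Schwarz inequality to $\dot f_y^2/f_+$ gives

$$|\gamma|+|\dot\gamma|+|\ddot\gamma|\le C\,E\{(1+|V|^2)e^{-|z-Z-sV|^2/8}\}.\tag{D1}$$

The right side has integral $C'(1+E|V|^2)$ in $z$. By the generalized dominated convergence theorem, the integrals of $\dot\gamma$ and $\ddot\gamma$ are continuous in $s$. By Fubini's theorem, they are the derivatives of $\int\gamma\,dz$. With $\ell_t(\cdot,y)=\lambda_y*\varphi_t$, we obtain at $s=0$

$$\int\dot\gamma\,dz=E\{V^\top\nabla\ell_t(Z,Y)\},\qquad\int\ddot\gamma\,dz=E\{V^\top\nabla^2\ell_t(Z,Y)V\}+2\int f_+|\dot q|^2\,dz.\tag{D2}$$

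The first two derivatives of $\ell_t$ are bounded by a constant that depends only on the dimension.

**Lemma D.1:** *If $E|X|^2<\infty$, then $\Gamma$ and $\Gamma_n$ are twice continuously differentiable. Almost surely, $\Gamma_n$ and its first two derivatives converge to those of $\Gamma$, uniformly on bounded sets.*

**Proof:** Take $Z=\beta^\top X$ and $V=B^\top X$ for a fixed matrix $B$. Suppose that $\beta_n\to\beta$, and that a sequence of laws of $(X,Y)$ converges weakly with convergence of $E|X|^2$.

The quantities $f_y,\dot f_y,\ddot f_y$ and the bound in (D1) are expectations of functions that are continuous in $(\beta,x)$ and bounded by $C(1+|x|^2)$. They therefore converge for each $(z,t)$. The limit of $f_+$ is positive, and the integrals of the bounds converge too. Generalized dominated convergence now shows that the integrals of $\gamma,\dot\gamma,\ddot\gamma$ over $(z,t)$ converge.

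Applying this to a constant sequence of laws gives continuity of the derivatives. Applying it to the empirical laws gives the uniform convergence. ■

**Proof of Theorem 2.6:** The estimator is affine equivariant. We may thus assume that $X=(U,W)$ is standardized and that $\eta=(I_d,0)^\top$. If $a^\top Ma=0$ for some $a\ne0$, then $q_t$ is constant along $a$ for almost every $t\in[1,2]$. Lemma C.1 then contradicts the minimality of the CS. So $M$ is positive definite.

Almost surely, $\hat\Sigma_X\to I_p$. By Lemma D.1 and Proposition 2.5, every limit point of $\eta_n$ spans the CS. Hence $A_n$ is eventually well defined, and $A_n\to0$. Put

$$C_n(A)=\Big\{(I,A^\top)\hat\Sigma_X\binom IA\Big\}^{-1/2},\qquad Q_n(A)=\Gamma_n\Big\{\binom IAC_n(A)\Big\},$$

and let $Q$ be the population version of $Q_n$. Since $\Gamma_n(\beta O)=\Gamma_n(\beta)$ for orthogonal $O$, we have $\nabla Q_n(A_n)=0$. By Lemma D.1, the Hessian of $Q_n$ converges locally uniformly to that of $Q$.

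*Part 1: the Hessian.* Use (D2) with $Z=U$ and a constant $V$. Translation does not change $\int\gamma\,dz$, so $E\nabla^2\ell_t(U,Y)=-2M_t$.

Write $X_t=(U_t,W_t)$. The noisy projection in the definition of $Q(sA)$ is an invertible linear function of $U_t+sA^\top W_t$, and such a function leaves conditional probabilities unchanged. For each $t$, we may therefore use (D2) with $Z=U$ and $V=A^\top W_t$. This vector is independent of $(U,Y)$, with mean zero and covariance $(1+t)A^\top A$. So $\dot f_y=0$, and

$$\frac{d^2}{ds^2}Q(sA)\Big|_{s=0}=-2\,\mathrm{tr}(AMA^\top).$$

The Hessian of $Q$ at zero is thus the invertible map $A\mapsto-2AM$.

*Part 2: the score.* Let $\hat\Sigma_{UU},\hat\Sigma_{WU},\hat\Sigma_{WW}$ be the blocks of $\hat\Sigma_X$, and put $\hat C=\hat\Sigma_{UU}^{-1/2}$. Let $\ell_n$ be the function $\ell$ for the empirical law of $(\hat CU_i,Y_i)$, and put $g_i=\nabla\ell_n(\hat CU_i,Y_i)$. By (D2), the derivative of $Q_n$ at zero in the direction $A$ is

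$$\frac1n\sum_ig_i^\top(\hat CA^\top W_i+\dot CU_i),\tag{D3}$$

where $\dot C$ is the derivative of $C_n$ at zero in that direction.

The empirical functions $\lambda_y$ converge pointwise and are bounded by one. So $\nabla\ell_n\to\nabla\ell$ boundedly and locally uniformly, almost surely. It follows that

$$\frac1n\sum_i|\hat Cg_i-\nabla\ell(U_i,Y_i)|^2\to0,\qquad\frac1n\sum_ig_iU_i^\top\to\Lambda.$$

The vectors $\hat Cg_i$ depend only on the pairs $(U_j,Y_j)$. Given these pairs, the $W_i$ are independent and standardized. A conditional second moment calculation gives

$$\frac1n\sum_iW_i(\hat Cg_i)^\top=\frac1n\sum_iW_i\nabla\ell(U_i,Y_i)^\top+o_P(n^{-1/2}).$$

By independence, $WU^\top$ has mean zero and finite second moments. Hence $\hat\Sigma_{WU}=n^{-1}\sum_iW_iU_i^\top+O_P(n^{-1})$, which is $O_P(n^{-1/2})$. Since $\hat\Sigma_{UU}\to I_d$,

$$\dot C=-\tfrac12(A^\top\hat\Sigma_{WU}+\hat\Sigma_{WU}^\top A)+o_P(n^{-1/2}).$$

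The matrix $\Lambda$ is symmetric. To see this, use (D2) with $V=BU$ for a skew-symmetric $B$, and note that $\mathcal R$ is rotation invariant. Substituting these expansions in (D3) gives

$$\nabla Q_n(0)=\frac1n\sum_iW_i\zeta_i^\top+o_P(n^{-1/2}).$$

Finally, integrate the Hessian of $Q_n$ along the segment from $0$ to $A_n$. By Part 1,

$$A_n=\frac1{2n}\sum_iW_i\zeta_i^\top M^{-1}+o_P(n^{-1/2}).$$

The vector $W$ is standardized and independent of the square-integrable vector $\zeta$. The central limit theorem completes the proof. ■

**Proof of Proposition 2.7:** Keep the standardization used above. For $k<d$, Lemma D.1, Proposition 2.5 and compactness show that $m_n(p)-m_n(k)$ has a positive limit. It remains to show that $m_n(p)-m_n(d)\le O_P(n^{-a})$ for some $a>0$.

Since $|\lambda_y|\le1$, we have

$$|\Gamma_n(\beta)-\Gamma(\beta)|\le\int_1^2\sum_y\|f_{y,n}-f_y\|_{L^1}\,dt,$$

where $f_{y,n}$ is the empirical version of $f_y$. For each $z$, $E|f_{y,n}(z)-f_y(z)|\le\min\{Cn^{-1/2},2f_y(z)\}$. Split the integral at $|z|=L$ and use Chebyshev's inequality. For $\beta$ in a bounded set, with $L=n^{1/(2p+4)}$, this gives

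$$E|\Gamma_n(\beta)-\Gamma(\beta)|\le C(L^pn^{-1/2}+L^{-2})=O(n^{-1/(p+2)}).$$

By (D1), $\Gamma_n-\Gamma$ has Lipschitz constant $O_P(1)$. Take a net of mesh $n^{-a}$ with $a=1/\{(p+2)(p^2+1)\}$. It has $O(n^{ap^2})$ points, so $\sup|\Gamma_n-\Gamma|=O_P(n^{-a})$ on bounded sets.

Let $B_n=\mathrm{diag}(\hat\Sigma_{UU}^{-1/2},\hat\Sigma_{WW}^{-1/2})$. Since $\hat\Sigma_{WU}=O_P(n^{-1/2})$, we have $\hat\Sigma_X^{-1/2}-B_n=O_P(n^{-1/2})$. Also $\Gamma(B_n)=\Gamma(B_n\eta)$, because $W$ is independent of $(U,Y)$. The matrix $B_n\eta$ satisfies the constraint that defines $m_n(d)$. Therefore

$$m_n(p)-m_n(d)\le\Gamma_n(\hat\Sigma_X^{-1/2})-\Gamma_n(B_n\eta)=O_P(n^{-a}).\qquad■$$
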